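# The Optimal Sample Complexity of Multi-Level Optimization over Decentralized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level optimization minimizes an objective that depends on a chain of $M$ nested strongly convex problems. We study it for $K$ agents who hold different data, sample gradients and Hessian-vector products, and communicate only with their neighbors. Let $\kappa$ be the condition number, $\sigma^2$ the oracle variance and $\Delta$ the initial gap. We give a single-loop gossip algorithm that, for small $\epsilon$, reaches $\mathbb E\|\nabla F\|^2\le\epsilon^2$ with $O(\kappa^{4M+3}\sigma^2\Delta/(K\epsilon^4))$ samples per agent. We prove a lower bound for all randomized algorithms that matches this up to an absolute constant. Even for one agent and one inner level, the best earlier bounds we know of are $\widetilde O(\kappa^9\epsilon^{-4})$ and $\Omega(\kappa^4\epsilon^{-4})$; we show that the answer is $\Theta(\kappa^7\epsilon^{-4})$. On a network with spectral gap $1-\rho$, our algorithm needs $\widetilde O(\epsilon^{-2}/\sqrt{1-\rho})$ gossip rounds for fixed problem constants.

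## 1 Introduction

Stochastic multi-level optimization (SMO) models decisions that are evaluated through the solutions of other optimization problems. Yang, Zhang and Wang [1] introduced its decentralized form,

$$
\min_x F(x)=\frac1K\sum_{k=1}^K f^k(x,y_M^\star(x)),\qquad 
y_m^\star(x)=\arg\min_{y_m}\frac1K\sum_{k=1}^K g_m^k(y_{m-1}^\star(x),y_m),\tag{1.1}
$$

where $m=1,\dots,M$ and $y_0^\star(x)=x$. Agent $k$ can sample derivatives of $f^k$ and $g_m^k$ only. The case $M=1$ is stochastic bilevel optimization (SBO).

The main theorem of [1] bounds the average of $\mathbb E\|\nabla F\|^2$ over $T$ iterations by

$$
O\Big(\frac1{\sqrt{KT}}\Big)+O\Big(\frac K{T(1-\rho)^2}\Big).\tag{1.2}
$$

The exponent of $T$ in the first term is optimal. However, the hidden constants contain products of condition numbers over all levels, and their correct size has been open even for SBO [4]. We address two questions:

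> *(i) How many samples does SMO require, as a function of depth, conditioning, accuracy and network size?*
>
> *(ii) Can this number be attained with little communication?*

### 1.1 Example applications

In hyperparameter tuning, the inner problem is regularized training, and $\kappa$ grows as the regularization weight shrinks. The risk-averse and finite-horizon control models in [1] have several inner levels, one per time step in the latter case. In such models the powers of $\kappa$ hidden in (1.2) can outweigh the powers of $1/\epsilon$.

### 1.2 Challenges

**Noise in the inner gradients.** For $M=1$, the smoothness of $F$ is of order $\kappa^3$. Errors in the inner gradient are amplified by $\kappa^3$, and errors in the Hessian by $\kappa^2$. Estimating both afresh leads to $\kappa^3\cdot(\kappa^3)^2=\kappa^9$. To reach $\kappa^7$, the inner-gradient noise must be removed from the leading term.

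**From one level to many.** A factor of two lost at each level becomes $2^M$. Errors must therefore be passed between levels with essentially the exact gain $\kappa$.

**Hardness when Hessians are observed.** The last factor of $\kappa$ in the smoothness of $F$ comes from third derivatives of $g_M$. To exploit it, we realize a hard objective as a partial derivative of a function with Lipschitz Hessian. Samples of that Hessian must still reveal little.

**Contributions.** We answer (i) up to an absolute constant for small $\epsilon$ (Theorems 5.1 and 5.3). For (ii), the same algorithm reduces the network term of (1.2) to $\widetilde O(1/(T\sqrt{1-\rho}))$ (Corollary 5.2). The table lists leading terms for the target $\mathbb E\|\nabla F\|^2\le\epsilon^2$. The transient time is the budget after which the $1/\sqrt{KT}$ term dominates.

| Result | Setting | Samples per agent | Transient time |
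|---|---|---|---|
| [1] | any $M,K$ | $\widetilde O(C_{\kappa,M}/(K\epsilon^4))$ | $K^3/(1-\rho)^4$ |
| [5] | $M=1$ | $O(\kappa^{10}/(K\epsilon^4))$ | $K^3/(1-\rho)^2$ |
| [3] | $M=K=1$ | $\widetilde O(\kappa^9/\epsilon^4)$ | – |
| [4], lower bound | $M=K=1$ | $\Omega(\kappa^4/\epsilon^4)$ | – |
| This paper | any $M,K$ | $\Theta(\kappa^{4M+3}/(K\epsilon^4))$ | $\widetilde O(K/(1-\rho))$ |

## 2 Related Works

Complexity bounds for SBO go back to [9]. For stochastic Hessian-vector oracles, Chen, Ji and Zhang [4, Table 4] record the gap between $\kappa^4$ and $\kappa^9$ that we close. Rates of order $\epsilon^{-3}$ [21] require a stronger oracle, which evaluates one smooth sample at several points. For gradient-only oracles, the optimal order is $\epsilon^{-6}$ [7, 8], and Zhang et al. [6] obtain $\widetilde\Theta(\kappa^{11}\epsilon^{-6})$. Multi-level compositions and coupled recursions are treated in [14, 15].

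Decentralized SBO is studied in [2, 5]. Our treatment of the network uses Chebyshev gossip [16] together with mini-batches, as in optimal single-level methods [17, 18].

Our algorithm borrows two further ideas. An auxiliary vector replaces Hessian inversion, as in [10]; a projected version appears in [8]. Moving averages are corrected by Hessian-vector products, as in [11, 12], with related corrections for nested problems in [13, 14]. Our contribution is to apply such corrections to both the inner and the adjoint equations, with level-dependent parameters, and to analyze the coupled system sharply.

Our lower bound uses zero-chains [19], rare informative samples [20], and amplification through quadratic inner levels [4]. The closest construction is that of [6], which combines a hierarchy of scales, a penalty on negative coordinates and a partial Legendre transform. It treats gradient-only oracles and loses logarithmic factors. The scalar coupling in Appendix C.2 resembles that of [8]. Our binary-tree function and our penalty differ from those constructions. They lose no logarithm, and our argument covers Hessian observations.

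## 3 Preliminaries

Functions without the superscript $k$ are averages over the agents. Matrix and tensor norms are operator norms. Write $y_0=x$, $\mathbf y=(y_0,\dots,y_M)$, $w_m=(y_{m-1},y_m)$, and

$$
G_m^k=\nabla_2g_m^k,\qquad A_m^k=\nabla^2_{22}g_m^k,\qquad B_m^k=\nabla^2_{12}g_m^k,\qquad J_m^k=[(B_m^k)^\top,\ A_m^k].
$$

Thus $J_m^k$ is the Jacobian of $G_m^k$ with respect to $w_m$.

**Expression of $\nabla F(x)$.** At any $\mathbf y$, define the adjoint vectors and the surrogate gradient by

$$
v_M^\sharp=-A_M^{-1}\nabla_2f,\qquad v_m^\sharp=-A_m^{-1}B_{m+1}v_{m+1}^\sharp\quad(m<M),\qquad h^\sharp=\nabla_1f+B_1v_1^\sharp .\tag{3.1}
$$

Implicit differentiation gives $\nabla F(x)=h^\sharp(\mathbf y^\star(x))$, where $\mathbf y^\star(x)=(y_m^\star(x))_{m=0}^M$ [1, Section 3].

**Assumption 3.1 (Sampling oracle).** Each query by agent $k$ uses fresh randomness and returns an unbiased estimate, at a chosen point, of one of the following:

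- $\nabla f^k$ or $G_m^k$, with variance at most $\sigma^2$;
- $J_m^kp$ or $(J_m^k)^\top p$ for a chosen vector $p$, with variance at most $\sigma^2\|p\|^2$.

**Assumption 3.2 (Gossip protocol).** One round multiplies the agents' vectors by a symmetric doubly stochastic matrix $W$ with $\|W-\frac1K\mathbf 1\mathbf 1^\top\|^2\le\rho$, where $0<\rho<1$.

Below, a map of $(p,q)$ is called 1-Lipschitz if it changes by at most $\|p-p'\|+\|q-q'\|$.

**Assumption 3.3 (Outer level).** The maps $\nabla_1f^k$ and $\nabla_2f^k$ are 1-Lipschitz, $\|\nabla_2f\|\le1$, and $F(0)-\inf F\le\Delta$ with $\Delta>0$.

**Assumption 3.4 (Inner levels).** Each $g_m^k$ is $C^2$. The matrices $A_m^k$ and $B_m^k$ have norm at most $1$ and are 1-Lipschitz. The averages satisfy $A_m\succeq\kappa^{-1}I$, where $\kappa\ge2$.

The unit constants are a normalization. If they are at most $\ell$ and the strong convexity modulus is $\mu$, then dividing all functions by $\ell$ gives $\kappa=\max\{2,\ell/\mu\}$. This is the convention of [5] and the global condition number of [4].

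Let $\zeta$ bound all $\|\nabla f^k(0)\|$ and $\|G_m^k(0)\|$. It enters our bounds only logarithmically, and we impose no other condition on heterogeneity.

These assumptions are weaker than those of [1]. In particular, we drop its contraction condition on sampled Hessians. We also drop its uniform second-moment bound on $\nabla_2g_m^k$, which is incompatible with strong convexity on the whole space.

## 4 Algorithm

Each agent stores $\mathbf y$, adjoint estimates $v_1,\dots,v_M$, and trackers $z=(s,u_1,\dots,u_M,a_1,\dots,a_M)$. The trackers estimate network averages:

$$
s=(s',s'')\approx(\nabla_1f,\nabla_2f),\qquad u_m\approx G_m,\qquad a_m=(a_m',a_m'')\approx J_m^\top v_m=(B_mv_m,A_mv_m).
$$

Put $a'_{M+1}=s''$. Let $\Pi_m$ be the projection onto the centered ball of radius $R_m=\kappa^{M-m+1}$. A dot denotes a forward difference, as in $\dot w_{m,t}=w_{m,t+1}-w_{m,t}$.

**Algorithm 1.** All variables are zero at time $-T_0$. For $t=-T_0,\dots,T-1$, each agent $k$ performs the following steps. We omit the superscript $k$ on its variables.

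1. *Outer update.* Set $h_t=s_t'+a_{1,t}'$. Set $x_{t+1}=x_t$ if $t<0$, and $x_{t+1}=x_t-\alpha h_t$ otherwise.
2. *Inner updates.* For $m=1,\dots,M$, set
$$y_{m,t+1}=y_{m,t}-u_{m,t},\qquad v_{m,t+1}=\Pi_m(v_{m,t}-a''_{m,t}-a'_{m+1,t}).$$
3. *Local sampling.* Form
$$
\begin{aligned}
\tilde s&=(1-\beta_M)s_t+\beta_M\widehat\nabla f^k(x_t,y_{M,t}),\\
\tilde u_m&=(1-\gamma)u_{m,t}+\gamma\,\widehat G_m^k(w_{m,t})+\widehat J_m^k(w_{m,t}+\upsilon\dot w_{m,t})\,\dot w_{m,t},\\
\tilde a_m&=(1-\beta_m)a_{m,t}+\widehat J_m^k(w_{m,t})^\top(\dot v_{m,t}+\beta_mv_{m,t}).
\end{aligned}
$$
Each hatted term averages $b_m$ independent queries ($b_M$ for $f^k$). A new $\upsilon\sim\mathrm{Unif}[0,1]$ is drawn for each query.
4. *Gossip.* Obtain $(z_{t+1}^k)_k$ by applying $\mathsf T_r(W/\sqrt\rho)/\mathsf T_r(1/\sqrt\rho)$ to $(\tilde z^k)_k$. Here $\mathsf T_r$ is the Chebyshev polynomial of degree $r$, so this step takes $r$ rounds.

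The output is $\bar x_t=\frac1K\sum_kx_t^k$, with $t$ uniform on $\{0,\dots,T-1\}$.

**Key features.** The correction in $\tilde u_m$ is an unbiased estimate of the change in $G_m^k$, so inner gradients can be averaged over a long window without bias. Levels with small $m$ move slowly and receive smaller batches. The iterations with $t<0$ remove the initialization error. Only vectors are stored and transmitted.

## 5 Theoretical Guarantee

### 5.1 Nonconvex objectives

For $0<\epsilon\le1$, put

$$
L=\kappa^{2M+1},\qquad \Gamma=\frac{\kappa^M(1+\sigma)(1+\Delta)(1+\zeta)}{\epsilon},\qquad \Delta_\epsilon=\Delta+\epsilon\log\Gamma .
$$

With $\delta=c\epsilon$, $\theta=\Gamma^{-C_2}$ and $\lambda_m=2^{-(M-m)/8}$, choose

$$
\begin{gathered}
\alpha=\frac c{M\kappa L},\qquad \beta_m=\frac{\lambda_m^4}{M\kappa},\qquad \gamma=\frac\delta L,\qquad 
b_m=\Big\lceil\frac LK\Big(\frac{\sigma^2\lambda_m^2}{M\delta^2}+\frac{(1+\sigma)^2}\delta\Big)\Big\rceil,\\
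T=\Big\lceil\frac\Delta{\alpha\delta^2}\Big\rceil,\qquad T_0=\Big\lceil\frac{C_1\log\Gamma}\gamma\Big\rceil,\qquad r=\Big\lceil\frac{\log_2(2\sqrt K/\theta)}{\sqrt{1-\rho}}\Big\rceil .
\end{gathered}\tag{5.1}
$$

**Theorem 5.1.** *There are positive absolute constants $c,C_1,C_2,C$ such that, under Assumptions 3.1–3.4, Algorithm 1 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le\epsilon^2.$$

*Counting all levels together, the number of queries per agent is at most*

$$
C\Delta_\epsilon\left[\frac{\kappa^{4M+3}\sigma^2}{K\epsilon^4}+\frac{M^2\kappa^{4M+3}(1+\sigma)^2}{K\epsilon^3}+\frac{M^2\kappa^{2M+2}}{\epsilon^2}\right].\tag{5.2}
$$

*The number of gossip rounds is at most $CM\kappa^{2M+2}\Delta_\epsilon\log(K\Gamma)/(\epsilon^2\sqrt{1-\rho})$.*

To compare with (1.2), we charge every query and every round.

**Corollary 5.2.** *Fix $M,\kappa,\sigma,\Delta,\zeta$. With at most $N$ queries per agent and $N$ gossip rounds, one can obtain $\hat x$ with*

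$$
\mathbb E\|\nabla F(\hat x)\|^2\le O\Big(\frac1{\sqrt{KN}}\Big)+O\Big(\frac{\log(2KN)}{N\sqrt{1-\rho}}\Big).
$$

*Proof.* Let $\epsilon^2$ be a large multiple of the right side. If $\epsilon\le1$, apply Theorem 5.1, where $\Delta_\epsilon=O(1)$ and $\log(K\Gamma)=O(\log(2KN))$. Otherwise return $0$, for which $\|\nabla F(0)\|^2\le16L\Delta$ by the smoothness in Lemma A.1. ∎

**Effect of consensus and linear speedup.** The first term dominates after $\widetilde O(K/(1-\rho))$ rounds. Up to the logarithm, the rate has the order of the single-level lower bounds in [17, 18].

### 5.2 Proof sketch of Theorem 5.1

We measure all errors in one weighted mean-square norm over time. First, the inner steps satisfy a contraction, which shows that level $m$ moves at most about $\kappa^m$ times as fast as $x$. This bounds the noise in the Hessian corrections, and hence the inner residuals (Lemma B.2).

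Next, the errors in $v_m$ and $a_m$ bound each other with a feedback gain below one (Lemma B.3). So $h_t-\nabla F(\bar x_t)$ is at most a small multiple of $h_t$ plus $O(\delta)$, and the descent inequality absorbs the first part. Finally, the initial phase and the gossip step make the remaining errors negligible. Appendices A and B contain the full proof.

### 5.3 A matching lower bound

**Theorem 5.3.** *There is an absolute constant $c_*>0$ with the following property. Let $M\ge1$, $\kappa\ge2$, $\sigma\ge0$, $\Delta>0$ and*

$$0<\epsilon\le c_*\min\{1,\ \sqrt\Delta,\ \kappa^{M-4}\Delta^{-4}\}.$$

*Consider any randomized algorithm whose total number of queries, over all agents, is at most*

$$
c_*\left(\frac{\kappa^{4M+3}\sigma^2\Delta}{\epsilon^4}+\frac{\kappa^{2M+1}\Delta}{\epsilon^2}\right).\tag{5.3}
$$

*In sufficiently high dimension, there is an instance satisfying Assumptions 3.1, 3.3 and 3.4, with $\zeta\le1$, on which the output obeys $\Pr(\|\nabla F(\hat x)\|\ge2\epsilon)\ge1/2$.*

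*This holds even if communication is free, $\nabla f$ is exact, and each inner query returns both a gradient sample and a full matrix $\widehat J$ with $\mathbb E\|\widehat J-J\|^2\le\sigma^2$.*

The proof is in Appendix C. For $\sigma>0$ and all sufficiently small $\epsilon$, the first term of (5.2) dominates and $\Delta_\epsilon\le2\Delta$. The minimax number of samples per agent, for any fixed bound $\zeta\ge1$, is therefore

$$
\Theta\Big(\frac{\kappa^{4M+3}\sigma^2\Delta}{K\epsilon^4}\Big),
$$

with constants independent of all problem parameters.

## 6 Conclusion

We have determined the leading-order sample complexity of decentralized SMO with bounded-variance gradient and Hessian-vector oracles. Each additional level costs a factor of $\kappa^4$, and $K$ agents give a linear speedup.

We do not claim that the lower-order terms, or the dependence of the communication bound on $\kappa$ and $M$, are optimal. The lower bound concerns the class in Section 3, and further restrictions on sampled Hessians may permit better rates. The sharp constants for Polyak–Łojasiewicz objectives, which [1] also studies, are not addressed here.

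# Appendix

**Outline.** Appendix A collects notation and technical lemmas. Appendix B proves Theorem 5.1, and Appendix C proves Theorem 5.3. The letter $C$ denotes an absolute constant that may change between lines and does not depend on $c,c_*,C_1,C_2$.

## A Notation and Technical Lemmas

Write $|\mathbf y|=\sum_{m=0}^M\|y_m\|$. Put $\omega_t=(1+\gamma/2)^{\min(t,0)}$, $\omega_*=\omega_{-T_0}$ and $S=(T+T_0)/\omega_*$. For a random sequence $\phi$, define

$$
\|\phi\|_\omega^2=\frac1T\sum_{t=-T_0}^{T-1}\omega_t^2\,\mathbb E\|\phi_t\|^2 .
$$

**Lemma A.1.** *For all $\mathbf y,\mathbf y',x$, we have $\|v_m^\sharp(\mathbf y)\|\le R_m$ and*

$$
\kappa^{m-1}\|v_m^\sharp(\mathbf y)-v_m^\sharp(\mathbf y')\|\le3\kappa^{M+1}|\mathbf y-\mathbf y'|,\tag{A.1}
$$

$$
\|h^\sharp(\mathbf y)-\nabla F(x)\|\le8L\Big(\|y_0-x\|+\sum_{m=1}^M\kappa^{1-m}\|G_m(w_m)\|\Big).\tag{A.2}
$$

*In particular, $\nabla F$ is $8L$-Lipschitz.*

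*Proof.* The norm bound follows from (3.1). Let $D_m$ be the left side of (A.1), and let $d_m=\|y_m-y_m'\|$. Subtracting the linear equations in (3.1) at the two points gives

$$
\begin{aligned}
D_m&\le D_{m+1}+\kappa^{M+1}(d_{m-1}+d_m)+\kappa^M(d_m+d_{m+1})\qquad(m<M),\\
D_M&\le\kappa^{M+1}(d_{M-1}+d_M)+\kappa^M(d_0+d_M).
\end{aligned}
$$

Summing proves (A.1). It follows that

$$\|h^\sharp(\mathbf y)-h^\sharp(\mathbf y')\|\le(1+\kappa^M+3\kappa^{M+1})|\mathbf y-\mathbf y'|\le4\kappa^{M+1}|\mathbf y-\mathbf y'|.$$

Strong convexity and $\|B_m\|\le1$ give

$$\|y_m-y_m^\star(x)\|\le\kappa\|G_m(w_m)\|+\kappa\|y_{m-1}-y_{m-1}^\star(x)\|.$$

Since $\kappa\ge2$, iterating shows that $|\mathbf y-\mathbf y^\star(x)|$ is at most $2\kappa^M$ times the parenthesis in (A.2). This proves (A.2). Taking $\mathbf y=\mathbf y^\star(x')$ gives the last claim. ∎

**Lemma A.2.** *Let $\gamma\le q\le1$, let $\phi_{-T_0}$ be deterministic, and put $I_0=\omega_*\|\phi_{-T_0}\|$.*

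*(a) If $\|\phi_{t+1}\|\le(1-q)\|\phi_t\|+\|\pi_t\|$, then $\|\phi\|_\omega\le q^{-1}(1+2\gamma/q)(\|\pi\|_\omega+I_0)$.*

*(b) If $\phi_{t+1}=(1-q)\phi_t+\pi_t+\xi_t$, where the $\xi_t$ are martingale differences, then $\|\phi\|_\omega\le3q^{-1}(\|\pi\|_\omega+I_0)+3q^{-1/2}\|\xi\|_\omega$.*

*(c) If $\phi_t=\sum_{j=-T_0}^t\pi_j$, then $\|\phi\|_\omega\le S\|\pi\|_\omega$.*

*Proof.* (a) Since $\omega_{t+1}\le(1+\gamma/2)\omega_t$, Minkowski's inequality gives

$$\|\phi\|_\omega\le I_0+(1+\gamma/2)\big((1-q)\|\phi\|_\omega+\|\pi\|_\omega\big).$$

Rearrange, using $(1+\gamma/2)/(q-\gamma/2)\le(1+2\gamma/q)/q$.

(b) Split off the part $\phi'$ that starts at zero and obeys $\phi'_{t+1}=(1-q)\phi'_t+\xi_t$. Orthogonality gives $\|\phi'\|_\omega^2\le(1-q/2)\|\phi'\|_\omega^2+\frac94\|\xi\|_\omega^2$. Apply (a) to $\phi-\phi'$.

(c) The sequence $\phi$ is a sum of $T+T_0$ delayed copies of $\pi$, each of norm at most $\|\pi\|_\omega/\omega_*$. ∎

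**Lemma A.3.** *The gossip step preserves the network mean. It multiplies the Frobenius norm of the deviation from the mean by at most $\theta/\sqrt K$.*

*Proof.* The polynomial equals $1$ at the eigenvalue $1$. On $[-\sqrt\rho,\sqrt\rho]$, its absolute value is at most

$$1/\mathsf T_r(1/\sqrt\rho)\le2(1+\sqrt{1-\rho})^{-r}\le2^{1-r\sqrt{1-\rho}}\le\theta/\sqrt K.\qquad∎$$

## B Proof of Results for Nonconvex Objectives

### B.1 Supporting lemmas

Let $z_t=\frac1K\sum_kz_t^k$. Let $\mathbf y_t$, $v_{m,t}$ and $h_t$ be generated from $z_t$ by Steps 1 and 2, starting at zero. By linearity, $x_t=\bar x_t$. Put

$$d_t=\max_k\|z_t^k-z_t\|,\qquad e_t=\sum_{j\le t}d_j .$$

Projections are nonexpansive, so for $t'\le t+1$,

$$
\|y_{m,t'}^k-y_{m,t'}\|\le2e_t,\qquad\|v_{m,t'}^k-v_{m,t'}\|\le2e_t.\tag{B.1}
$$

These iterates are determined before the samples of iteration $t$ are drawn. All second moments are finite by induction on $t$.

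The symbol $\mathcal R$ denotes a remainder of the form

$$\mathcal R=\Gamma^p(\omega_*+\|e\|_\omega),$$

where the exponent $p$ may change between lines but depends only on $c$. Since $\Gamma\ge2$, this notation absorbs absolute constants and factors $M$, $\kappa^M$, $1/\gamma$ and $1/\beta_m$. It also absorbs every term $I_0$ from Lemma A.2, because all initial errors below are at most $\Gamma$.

Throughout, $c\le1/8$ is sufficiently small. From (5.1) and $\kappa\ge2$,

$$
\begin{gathered}
M\kappa\sqrt\gamma\le\sqrt\delta,\qquad(1+2\gamma\kappa)^M\le2,\\
\sum_m\kappa\sqrt{\gamma/\beta_m}\le M^{3/2}2^{-3(M-1)/4}\sqrt\delta\le2\sqrt\delta,
\end{gathered}\tag{B.2}
$$

and

$$
\frac{1+\sigma}{\sqrt{Kb_m}}\le\sqrt\gamma,\qquad \kappa^{M+1}\sigma\sqrt{\frac{\beta_m}{Kb_m}}\le\lambda_m\delta .\tag{B.3}
$$

In particular, $\gamma\le\beta_m\le1/\kappa$. Define the tracking errors

$$
\eta^s=s-\nabla f(x,y_M),\qquad\eta^u_m=u_m-G_m(w_m),\qquad\eta_m^a=a_m-J_m(w_m)^\top v_m .
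$$

**Lemma B.1.** *The errors satisfy*

$$
\begin{aligned}
\eta^s_{t+1}&=(1-\beta_M)\eta^s_t+\nabla f(x_t,y_{M,t})-\nabla f(x_{t+1},y_{M,t+1})+\pi^s_t+\xi^s_t,\\
\eta^u_{m,t+1}&=(1-\gamma)\eta^u_{m,t}+\pi^u_{m,t}+\xi^u_{m,t},\\
\eta^a_{m,t+1}&=(1-\beta_m)\eta^a_{m,t}+\big(J_m(w_{m,t})-J_m(w_{m,t+1})\big)^\top v_{m,t+1}+\pi^a_{m,t}+\xi^a_{m,t}.
\end{aligned}
$$

*Each $\pi$ has norm at most $C\kappa^Me_t$. The terms $\xi^s_t$, $\xi^u_{m,t}$ and $\xi^a_{m,t}$ are martingale differences. Their conditional root mean squares are at most, respectively,*

$$
\sqrt{\beta_M}\,\kappa^{-M}\delta,\qquad C\sqrt\gamma\,(\gamma+\|\dot w_{m,t}\|+e_t),\qquad\sqrt{\beta_m}\,\kappa^{-m}\lambda_m\delta+\sqrt\gamma\,(\|\dot v_{m,t}\|+4e_t).
$$

*Proof.* Average Step 3 over the agents; gossip preserves this average. Integrating over $\upsilon$ shows that the correction in $\tilde u_m^k$ has conditional mean $G_m^k(w^k_{m,t+1})-G_m^k(w^k_{m,t})$. One sample of it has second moment at most $(2+\sigma^2)\|\dot w^k_{m,t}\|^2$.

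Let $\xi$ be the sampled terms minus their conditional means. Let $\pi$ be the error made by replacing the local iterates in those means by $\mathbf y$ and $v$. The three identities follow by substitution.

The bound on $\pi$ follows from (B.1), the Lipschitz assumptions, and the fact that all adjoint iterates have norm at most $R_m$. Each sampled term averages $Kb_m$ conditionally independent samples, so (B.1) and (B.3) give the bounds on $\xi$. ∎

We now define

$$
\mathsf H^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|h_t\|^2,\qquad Y_m=\kappa^{-m}\|\dot y_m\|_\omega,\qquad Y=\max_{0\le m\le M}Y_m,\qquad Z=M\kappa LY .
$$

Then $Y_0=\alpha\mathsf H$, $\|\dot w_m\|_\omega\le2\kappa^mY$, and $\big\||\dot{\mathbf y}|\big\|_\omega\le2\kappa^MY$.

**Lemma B.2 (Inner variables).** *We have*

$$
Z\le4c\mathsf H+C\delta+\mathcal R,\qquad L\sum_m\kappa^{1-m}\|G_m(w_m)\|_\omega\le C(Z+\delta)+\mathcal R .
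$$

*Proof.* Lemma B.1 and Lemma A.2(b) with $q=\gamma$ give

$$
\|\xi_m^u\|_\omega\le C\sqrt\gamma(\gamma+\kappa^mY)+\mathcal R,\qquad\|\eta_m^u\|_\omega\le C(\gamma+\kappa^mY)+\mathcal R.\tag{B.4}
$$

Let $\bar A$ and $\bar B$ be the averages of $A_m$ and $B_m$ along the segment from $w_{m,t}$ to $w_{m,t+1}$. Since $\dot y_m=-u_m$, the recursion for $\eta^u_m$ can be written as

$$
u_{m,t+1}=(I-\bar A)u_{m,t}+\bar B^\top\dot y_{m-1,t}-\gamma\eta^u_{m,t}+\pi^u_{m,t}+\xi^u_{m,t}.
$$

Here $\|I-\bar A\|\le1-1/\kappa$ and $\|\bar B\|\le1$. Lemma A.2(a) with $q=1/\kappa$ yields

$$
Y_m\le(1+2\gamma\kappa)\big[Y_{m-1}+C\sqrt\gamma(\kappa^{1-m}\gamma+\kappa Y)\big]+\mathcal R .
$$

Iterating over $m$ and using (B.2), we obtain

$$Y\le2\alpha\mathsf H+C\gamma^{3/2}+C\sqrt\delta\,Y+\mathcal R.$$

For small $c$ we have $C\sqrt\delta\le1/2$. Absorbing this term and multiplying by $M\kappa L$ proves the first claim. The second follows from $G_m(w_m)=-\dot y_m-\eta_m^u$, (B.4) and $L\gamma=\delta$. ∎

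**Lemma B.3 (Adjoint variables).** *Put*

$$
E=\kappa^M\|\eta^s\|_\omega+\sum_{m=1}^M\kappa^m\|\eta_m^a\|_\omega,\qquad V_m=\kappa^{m-1}\|v_m-v_m^\sharp(\mathbf y)\|_\omega,\qquad V=\max_mV_m .
$$

*Then $E+V\le C(Z+\delta)+\mathcal R$.*

*Proof.* Write $v^\sharp_{m,t}=v_m^\sharp(\mathbf y_t)$ and $\eta^a_{M+1}=\eta^s$. The projection $\Pi_m$ fixes $v^\sharp_{m,t}$. Hence (3.1) gives

$$
\|v_{m,t+1}-v^\sharp_{m,t}\|\le(1-\kappa^{-1})\|v_{m,t}-v^\sharp_{m,t}\|+\|v_{m+1,t}-v^\sharp_{m+1,t}\|+\|\eta^a_{m,t}\|+\|\eta^a_{m+1,t}\|,\tag{B.5}
$$

where the second term on the right is absent for $m=M$. By (A.1), $\kappa^{m-1}\|\dot v_m^\sharp\|_\omega\le6LY$. With $V_{M+1}=0$, Lemma A.2(a) then gives

$$
V_m\le(1+2\gamma\kappa)\big[V_{m+1}+\kappa^m\|\eta_m^a\|_\omega+\kappa^m\|\eta^a_{m+1}\|_\omega+6\kappa LY\big]+\mathcal R .
$$

Iterating downward from $m=M$, we get

$$V\le4E+12Z+\mathcal R.\tag{B.6}$$

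Inequality (B.5) also implies $\kappa^{m-1}\|\dot v_m\|_\omega\le3V+E$.

Next apply Lemma A.2(b) to $\eta^a_m$ with $q=\beta_m$. Its drift is at most $CR_m\|\dot w_m\|$, and $\kappa^mR_m=\kappa^{M+1}$. Therefore

$$
\kappa^m\|\eta^a_m\|_\omega\le\frac{C\kappa^{M+m+1}Y}{\beta_m}+C\lambda_m\delta+C\kappa\sqrt{\gamma/\beta_m}\,(V+E)+\mathcal R .
$$

The first term equals $CZ(\sqrt2/\kappa)^{M-m}$, so the first two terms sum geometrically over $m$. In the same way,

$$\kappa^M\|\eta^s\|_\omega\le C\kappa^{2M}Y/\beta_M+C\delta+\mathcal R\le C(Z+\delta)+\mathcal R.$$

Using (B.2), we obtain $E\le C(Z+\delta)+C\sqrt\delta(V+E)+\mathcal R$. Substitute (B.6) and absorb the term $C\sqrt\delta E$. ∎

**Lemma B.4 (Consensus).** *We have $\|e\|_\omega\le\theta S^2\Gamma^C(1+Y+\|e\|_\omega)$.*

*Proof.* Let $n_t^k$ collect the sampled terms in Step 3. The damping factors in that step are common to all agents and lie in $[0,1]$. Lemma A.3 therefore gives

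$$
d_{t+1}\le\theta\Big[d_t+\Big(\frac1K\sum_k\|n_t^k\|^2\Big)^{1/2}\Big].
$$

Local gradients grow at most linearly from their values at zero, and $\|v_m^k\|\le\kappa^M$. By (B.1), the conditional root mean square of $n_t^k$ is at most

$$\Gamma^C\Big(1+e_t+\sum_{j\le t}|\dot{\mathbf y}_j|\Big).$$

Now use $d_{-T_0}=0$, $d_t\le e_t$, $\|1\|_\omega\le S$ and Lemma A.2(c). They give $\|d\|_\omega\le\theta S\Gamma^C(1+Y+\|e\|_\omega)$. A second application of Lemma A.2(c) finishes the proof. ∎

### B.2 Proof of Theorem 5.1

By definition,

$$h_t-h^\sharp(\mathbf y_t)=(\eta^s_t)'+(\eta^a_{1,t})'+B_1(w_{1,t})(v_{1,t}-v^\sharp_{1,t}).$$

Combining (A.2) with Lemmas B.2 and B.3 gives

$$
\|h-\nabla F(x)\|_\omega\le C(Z+\delta)+\mathcal R\le Cc\mathsf H+C\delta+\mathcal R.
$$

Since $8L\alpha\le1/2$, smoothness gives, for $t\ge0$,

$$
F(x_{t+1})\le F(x_t)-\frac\alpha2\|\nabla F(x_t)\|^2-\frac\alpha4\|h_t\|^2+\frac\alpha2\|h_t-\nabla F(x_t)\|^2 .
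$$

Let $\mathsf G^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2$. Summing over $t$ yields

$$\mathsf G^2+\tfrac12\mathsf H^2\le2\delta^2+(Cc\mathsf H+C\delta+\mathcal R)^2.$$

For small $c$, this and Lemma B.2 imply

$$\mathsf G+\mathsf H+Z\le C\delta+\mathcal R.\tag{B.7}$$

Fix $c$ so that, in addition, $(C+2)c\le1$ for the constant in (B.7).

It remains to bound $\mathcal R$. Since $Y\le Z$, Lemma B.4 and (B.7) give

$$\|e\|_\omega\le\theta S^2\Gamma^p(1+\|e\|_\omega).$$

Take one exponent $p$, depending only on $c$, that is valid both here and in (B.7). The choice of $T_0$ gives $\Gamma^{-C_1/2-1}\le\omega_*\le\Gamma^{-C_1/4}$. Choose $C_1$ so that $\Gamma^p\omega_*\le\delta$.

Now $S$ is bounded by a fixed power of $\Gamma$. We can therefore choose $C_2$ so that $\theta S^2\Gamma^p\le\frac12\delta\Gamma^{-p}$. Then $\|e\|_\omega\le\delta\Gamma^{-p}$, so $\mathcal R\le2\delta$ and $\mathsf G\le\epsilon$.

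Finally, $T+T_0=O(M\kappa L\Delta_\epsilon/\epsilon^2)$. Each iteration uses $r$ rounds and

$$
b_M+3\sum_mb_m=O\Big(M+\frac{L\sigma^2}{KM\epsilon^2}+\frac{ML(1+\sigma)^2}{K\epsilon}\Big)
$$

queries per agent. Multiplying, and using $\kappa L^2=\kappa^{4M+3}$, gives both complexity bounds. ∎

## C Proof of the Lower Bound

The notation of this appendix is independent of Algorithm 1 and Appendix B. We build a hard function on a binary tree, express it as a partial derivative, and turn it into an inner problem by convex conjugation.

### C.1 A hard function with many scales

Take a complete binary tree of height $n$, with $T=2^{n+1}-1$ nodes. Number the nodes in post-order (left subtree, right subtree, parent), so that the root is $T$. Leaves have height $0$. A node $i$ of height $j$ has scale $r(i)=r_j=2^{2j/3}$.

Fix smooth nondecreasing functions $\chi,s,h$ on $\mathbb R$ such that:

- $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$;
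- $s=0$ on $(-\infty,1]$, $s$ is constant on $[4,\infty)$, and $s'\ge1$ on $[2,3]$;
- $h=0$ on $(-\infty,-4]$, $h$ is constant on $[4,\infty)$, and $h'\ge1$ on $[-3,3]$.

For $u\in\mathbb R^T$, put $\chi_i=\chi(u_i/r(i))$, $s_i=r(i)s(u_i/r(i))$ and $h_i=r(i)h(u_i/r(i))$. For a leaf, set $P_i=h_i$. For a node $i$ of height $j\ge1$ with left child $a$ and right child $b$, set

$$
P_i=s_a+s_b+(1-\chi_a)P_a+\chi_a\big[V_{j-1}+(1-\chi_b)P_b+\chi_b(V_{j-1}+h_i)\big],\tag{C.1}
$$

where $V_{j-1}=\sup P_a=\sup P_b$. Let $P=P_T$. Thus a large coordinate at a child replaces the function of its subtree by a constant.

We can rewrite (C.1) as

$$P_i=\varphi_i+(1-\chi_a)P_a+\chi_a(1-\chi_b)P_b,\qquad \varphi_i=s_a+s_b+V_{j-1}\chi_a(1+\chi_b)+\chi_a\chi_bh_i.$$

Put $\varphi_i=h_i$ at leaves. Expanding the recursion gives $P=\sum_{j=0}^nP^{(j)}$, where $P^{(j)}$ collects the terms $\varphi_i$ of height $j$, multiplied by their weights.

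**Lemma C.1.**

*(a) We have $0\le P\le CT$ and $\partial_iP\ge0$. Moreover, $\partial_iP=0$ if $|u_i|>4r(i)$.*

*(b) If $\min_iu_i\ge-3$ and $u_T\le3r_n$, then $\partial_iP\ge1$ for some $i$.*

*(c) For $0\le\alpha\le3$, we have $\|D^\alpha P^{(j)}\|\le C2^jr_j^{-\alpha}$.*

*(d) Where $u_i<r(i)$, the coordinate $u_i$ enters the $P^{(j)}$ only through $h_i$. This term occurs only for $j$ equal to the height of $i$. Its weight lies in $[0,1]$ and contains the factor $\chi_{i-1}$ if $i\ge2$.*

*Proof.* (a) We have $V_j\le2V_{j-1}+Cr_j$ and $\sum_j2^{-j}r_j<\infty$, so $V_j\le C2^j$. The right side of (C.1) is nondecreasing in each of $s_a,s_b,\chi_a,\chi_b,P_a,P_b,h_i$. Monotonicity follows by induction. The derivatives of $\chi,s,h$ vanish outside $[-4,4]$.

(b) We show by induction that $P_i$ has a partial derivative at least $1$ whenever $u_i\le3r(i)$. For a leaf, use $h'\ge1$. For an internal node, all contributions to the derivatives are nonnegative, and one of four cases applies.

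- If $u_a$ or $u_b$ lies in $[2r_{j-1},3r_{j-1}]$, use $s'\ge1$.
- If $u_a<2r_{j-1}$, then $P_a$ has weight $1$, and we apply induction to $a$.
- If $u_a>3r_{j-1}$ and $u_b<2r_{j-1}$, then $P_b$ has weight $1$, and we apply induction to $b$.
- If both exceed $3r_{j-1}$, then $h_i$ has weight $1$, and we use $h'\ge1$.

(c) Fix $j$ and define, pointwise, $\langle g\rangle=\sum_{\alpha=0}^3r_j^\alpha\|D^\alpha g\|/\alpha!$. Leibniz's rule gives $\langle g\tilde g\rangle\le\langle g\rangle\langle\tilde g\rangle$. At height $j$, we have $\langle\varphi_i\rangle\le C2^j$. At height $j'>j$, the two weights are nonnegative and sum to at most $1$. Hence

$$\langle1-\chi_a\rangle+\langle\chi_a(1-\chi_b)\rangle\le1+Cr_j/r_{j'-1}.$$

Induction up the tree gives $\langle P^{(j)}\rangle\le C2^j\prod_{j'>j}(1+Cr_j/r_{j'-1})\le C2^j$.

(d) In this region, $\chi_i=s_i=0$. If $i$ is internal, then $i-1$ is its right child, and $\varphi_i$ supplies the factor $\chi_{i-1}$. If $i\ge2$ is a leaf, it is the leftmost leaf in the subtree of some right child $b$. Then $i-1$ is the sibling $a$ of $b$, and the weight of $P_b$ supplies the factor. ∎

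Part (b) excludes very negative coordinates. To handle them, let $\nu(t)=\max(t,0)^4/(1+t^2)$ and define

$$
q_l(u)=\sum_{i=1}^T\nu(-u_i-1-2^{-l}),\qquad Q(u)=\sum_{l\ge0}2^{-l}(1+q_l(u))^{2/3}.
$$

The function $\nu$ is $C^3$. It satisfies $\nu(t)\le t^2$ and $0\le\nu'\le4\sqrt\nu$, and $\nu'',\nu'''$ are bounded. Thus $q_l\le\|u\|^2$ and $\partial_iQ\le0$. Coordinates with $u_i\ge-1$ contribute to no $q_l$.

**Lemma C.2.** *If $\min_iu_i\le-3$, then $\|\nabla Q(u)\|\ge c_0:=2^{-11}$.*

*Proof.* For $t\ge0$, we have $\nu'(t)\ge2t^3/(1+t^2)$. Therefore $\nu'(t+b)\ge b^2\sqrt{\nu(t)}$ for all real $t$ and $0<b\le1$. This gives

$$\|\nabla q_{l+1}\|\ge4^{-l-1}\sqrt{q_l}.$$

The sequence $(q_l)$ is bounded and $q_0\ge1/2$. So there is a first $l$ with $q_{l+1}\le8^6q_l$, and for this index $q_l\ge8^{6l}/2$. All summands of $\nabla Q$ have nonpositive entries. Keeping only the summand $l+1$, we obtain

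$$
\|\nabla Q\|\ge\tfrac23\,8^{-l-1}(2\cdot8^6q_l)^{-1/3}q_l^{1/2}\ge\tfrac23\,8^{-3}\,2^{-1/2}\ge c_0.\qquad∎
$$

We now hide the coordinates. Let $\iota:\{1,\dots,T\}\to\{1,\dots,d\}$ be injective. For $u\in\mathbb R^d$, write $u_\iota=(u_{\iota(i)})_{i\le T}$. Put $R=20r_n$ and $B_0=2(1+9R^2)^{2/3}\le CT^{8/9}$, and define

$$
\Xi(u)=1-\chi(\|u\|/R),\qquad H(u)=\Xi(u)\big(Q(u_\iota)-P(u_\iota)-B_0\big),\qquad\Phi(u)=\sqrt{R^2+\|u\|^2}.
$$

**Lemma C.3.** *We have $(H+\Phi)(0)-\inf(H+\Phi)\le CT$. If $\|u\|\ge R$ or $u_{\iota(T)}\le3r_n$, then $\|\nabla(H+\Phi)(u)\|\ge c_0$.*

*Proof.* On the support of $\Xi$, we have $0\le Q\le B_0$. Hence $-CT\le H\le0$, which gives the gap bound. Since $\Xi$ is radially nonincreasing,

$$\nabla(H+\Phi)=\Xi\nabla Q-\Xi\nabla P+a(u)\,u\qquad\text{with }a(u)\ge1/\Phi(u).$$

Suppose first that $\|u\|\ge R$. The coordinates where $\nabla P$ is nonzero have total squared size at most $16\sum_j2^{n-j}r_j^2\le80r_n^2=R^2/5$. On every other coordinate, $\nabla Q$ vanishes or has the sign of $u$. The gradient norm is therefore at least $\sqrt{4/5}\,\|u\|/\Phi(u)\ge\sqrt{2/5}$.

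Now suppose that $\|u\|<R$, so that $\Xi=1$ and $a=1/\Phi\le1/R$. If some entry of $u_\iota$ is below $-3$, we apply Lemma C.2, since all three terms are nonpositive on the coordinates where $\nabla Q$ is nonzero. Otherwise, Lemma C.1 gives a coordinate with derivative at most $-1+4r_n/R=-4/5$. ∎

### C.2 Realization as an inner problem

Fix a smooth function $\vartheta$ supported in $[-1,1]$, with $\vartheta(0)=0$ and $\vartheta'(0)=1$. Put $S_l=(1+q_l)^{1/3}$. On $\mathbb R^T\times\mathbb R$, define

$$
\psi_\circ(u,z)=\sum_{l\ge0}2^{-l}S_l^3\,\vartheta(z/S_l)-\sum_{j=0}^nP^{(j)}r_j\vartheta(z/r_j)-B_0r_n\vartheta(z/r_n).
$$

For $0\le k\le T$ and $(u,z)\in\mathbb R^d\times\mathbb R$, let

$$\psi_k(u,z)=\Xi(u)\,\psi_\circ\big((u_{\iota(1)},\dots,u_{\iota(k)},0,\dots,0),z\big).$$

This function depends on $\iota$ only through $\iota(1),\dots,\iota(k)$.

**Lemma C.4.** *We have $\nabla\psi_T(u,0)=(0,H(u))$. For every $k$, we have $\|D^2\psi_k\|\le CT^{4/9}$ and $\|D^3\psi_k\|\le C$.*

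*Proof.* The identity follows from $\vartheta(0)=0$ and $\vartheta'(0)=1$. For the bounds, note that $\|D^\alpha\Xi\|\le CR^{-\alpha}$ and that coordinate truncation has norm at most $1$.

By Lemma C.1(c), the $\alpha$-th derivative of $\Xi P^{(j)}r_j\vartheta(z/r_j)$ has norm at most $C2^jr_j^{1-\alpha}$. This is $C2^{j/3}$ for $\alpha=2$ and $C2^{-j/3}$ for $\alpha=3$. The sums over $j$ are at most $CT^{1/3}$ and $C$. The term with $B_0$ obeys the bound for $j=n$.

Next, $\|Dq_l\|\le4\sqrt{q_l}$, while $D^2q_l$ and $D^3q_l$ are diagonal with bounded entries. The chain rule gives $\|D^\alpha S_l\|\le CS_l^{1-\alpha}$ for $1\le\alpha\le3$. The function $(S,z)\mapsto S^3\vartheta(z/S)$ has $\alpha$-th derivatives at most $CS^{3-\alpha}$.

On the support of $\Xi$, we have $S_l\le(1+9R^2)^{1/3}$, which is at most $CT^{4/9}$ and at most $CR$. Hence

$$\big\|D^\alpha[\Xi S_l^3\vartheta(z/S_l)]\big\|\le CS_l^{3-\alpha}.$$

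The series with weights $2^{-l}$ therefore converges uniformly with three derivatives, and the bounds follow. ∎

Let $\tau>0$ be such that $\tau T^{4/9}$ is below a small absolute constant. In particular, $\tau\|D^2\psi_k\|\le1/10$. Let $\phi_k$ be the convex conjugate of $\frac12\|\cdot\|^2+\tau\psi_k$. Then $U=\nabla\phi_k(Y)$ is the unique solution of the first equation below, and the second gives the Hessian:

$$
U+\tau\nabla\psi_k(U)=Y,\qquad\nabla^2\phi_k(Y)=(I+\tau\nabla^2\psi_k(U))^{-1}.\tag{C.2}
$$

Thus $\nabla^2\phi_k$ has eigenvalues in $[10/11,10/9]$ and is $C\tau$-Lipschitz. Write $\mathcal D_k=(\nabla\phi_k,\nabla^2\phi_k)$ and $Y=(Y',Y'')\in\mathbb R^d\times\mathbb R$.

**Lemma C.5.**

*(a) If $\|Y'\|\ge3R$, then $\mathcal D_k(Y)=(Y,I)$ for all $k$.*

*(b) If $k<T$ and $|Y_{\iota(i)}|\le1/4$ for all $i>k$, then $\mathcal D_T(Y)=\mathcal D_{k+1}(Y)$.*

*(c) If, in addition to the conditions in (b), node $k+1$ is a leaf, then both components of $\mathcal D_{k+1}(Y)-\mathcal D_k(Y)$ have norm at most $C\tau$.*

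*Proof.* (a) All derivatives of $\psi_k$ vanish at $Y$, so $U=Y$ solves (C.2).

(b) Let $U=\nabla\phi_{k+1}(Y)$. Fix $i>k$, and let $U^0$ be $U$ with coordinate $\iota(i)$ set to zero. The derivative of $\Xi$ in that coordinate vanishes at $U^0$. Hence $\partial_{\iota(i)}\psi_{k+1}(U^0)=0$ for $i>k+1$. For $i=k+1$, Lemma C.1(d) bounds its absolute value by $Cr(i)$. By (C.2),

$$|U_{\iota(i)}|\le\tfrac14+\tau|\partial_{\iota(i)}\psi_{k+1}(U^0)|+\tfrac1{10}|U_{\iota(i)}|.$$

Since $\tau$ is small, $|U_{\iota(k+1)}|\le r(k+1)/3$, and $|U_{\iota(i)}|\le1/3$ for $i>k+1$.

Near $U$, we thus have $\chi_i=s_i=0$ for all $i>k$. By Lemma C.1(d), the coordinates with $i>k+1$ affect no $P^{(j)}$. They also affect no $q_l$, because they exceed $-1$. So $\psi_T=\psi_{k+1}$ near $U$, and (C.2) proves (b).

(c) Now $|U_{\iota(k+1)}|\le1/3$. Near $U$, the functions $\psi_{k+1}$ and $\psi_k$ therefore differ only in the term $\Xi P^{(0)}\vartheta(z)$. The first two derivatives of that term are bounded by $C$. Hence $\|U+\tau\nabla\psi_k(U)-Y\|\le C\tau$, and strong convexity gives $\|\nabla\phi_k(Y)-U\|\le C\tau$.

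By Lemma C.4, the two matrices inverted in (C.2) then differ by at most $C\tau+C\tau^2$. Their inverses differ by at most $C\tau$. ∎

### C.3 Proof of Theorem 5.3

**The instance.** Put

$$\mu=\frac3{2\kappa},\qquad\tau=\frac{6\epsilon}{c_0\kappa^M},\qquad\lambda=C_3\mu\tau,$$

where $C_3$ is a large absolute constant. Let $y_0,\dots,y_{M-1}\in\mathbb R^d$ and $y_M=(y',y'')\in\mathbb R^d\times\mathbb R$. Every agent receives the functions

$$
\begin{aligned}
g_m&=\tfrac1{2\kappa}\|y_m\|^2-\langle y_{m-1},y_m\rangle\qquad(m<M),\\
g_M&=\mu\lambda^2\phi_T(y_M/\lambda)-\langle y_{M-1},y'\rangle,\\
f&=\tfrac12\big(y''+\lambda\tau\Phi(y'/\lambda)\big).
\end{aligned}
$$

Only $g_M$ depends on $\iota$. We have $y_{M-1}^\star(x)=\kappa^{M-1}x$. Put $u=\kappa^{M-1}x/(\mu\lambda)$. The last optimality condition reads $\nabla\phi_T(y_M/\lambda)=(u,0)$. By (C.2) and Lemma C.4, its solution is $y_M^\star(x)=\lambda(u,\tau H(u))$. Therefore

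$$
F(x)=\frac{\lambda\tau}2(H+\Phi)(u),\qquad\nabla F(x)=\frac{2\epsilon}{c_0}\nabla(H+\Phi)(u).\tag{C.3}
$$

**The assumptions.** By Lemma C.3, the initial gap is at most $C_4\tau^2T/\kappa$ for an absolute constant $C_4$. Choose the largest $n$ for which this is at most $\Delta$. Since $\epsilon\le c_*\sqrt\Delta$, such an $n$ exists, and

$$T\asymp\kappa^{2M+1}\Delta/\epsilon^2,\qquad T\ge\kappa^3/(Cc_*^2).$$

Moreover, $\tau T^{4/9}\le C(\tau\kappa^4\Delta^4)^{1/9}\le Cc_*^{1/9}$. For small $c_*$, the results of Appendix C.2 apply and $\tau,\lambda\le1$. The remaining conditions are checked as follows.

- The eigenvalues of $A_M$ lie in $[10\mu/11,10\mu/9]\subset[1/\kappa,1]$. Its Lipschitz constant is at most $C\mu\tau/\lambda\le1$, by the choice of $C_3$.
- For $m<M$, we have $A_m=I/\kappa$. Every $B_m$ is constant and has norm $1$.
- We have $\|\nabla f\|\le(1+\tau)/2\le1$ and $\|\nabla^2f\|\le\tau/(\lambda R)\le C\kappa T^{-2/3}\le1$.
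- Since $P(0)=h(0)$, we have $|H(0)|\le CT^{8/9}$. Hence $\|G_M(0)\|\le2\mu\lambda\tau|H(0)|\le C(\tau T^{4/9})^2\le1$, and we may take $\zeta=1$.

**The oracle.** All derivatives are returned exactly, except those of $\phi_T$. For a query with $Y=y_M/\lambda$, let

$$k=k(Y)=\max\{i:|Y_{\iota(i)}|>1/4\},\qquad\max\emptyset=0.$$

If $k=T$, use $\mathcal D_T(Y)$. If node $k+1$ is internal, use $\mathcal D_{k+1}(Y)$. If it is a leaf, draw $\xi\sim\mathrm{Bernoulli}(p)$ and use

$$\mathcal D_k(Y)+\frac\xi p\big(\mathcal D_{k+1}(Y)-\mathcal D_k(Y)\big).$$

By Lemma C.5, the resulting estimates of $G_M$ and $J_M$ are unbiased. Their mean squared errors are at most $C_5\mu^2\tau^2(1-p)/p$ for an absolute constant $C_5$. Assumption 3.1 therefore holds with

$$\frac1p=1+\frac{\sigma^2}{C_5\mu^2\tau^2}\asymp1+\frac{\kappa^{2M+2}\sigma^2}{\epsilon^2}.$$

For small $c_*$, the budget (5.3) is at most $2^n/(4p)$. It thus suffices to consider algorithms making $N\le2^n/(4p)$ queries.

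**The information argument.** Draw $\iota$ uniformly at random. Order the queries of all agents in one sequence, and attach independent coins $\xi_1,\dots,\xi_N$ to them.

Define a counter with $k_0=0$. At query $t$, it increases by one if $k_{t-1}<T$ and either node $k_{t-1}+1$ is internal or $\xi_t=1$. Otherwise it stays the same. The counter depends only on the coins. There are $2^n$ leaves, so Markov's inequality gives

$$\Pr(k_N=T)\le Np/2^n\le1/4.$$

Consider a simulated run in which the oracle at query $t$ replaces $k(Y)$ by

$$\max\{i\le k_{t-1}:|Y_{\iota(i)}|>1/4\}.$$

Its answer uses only $\iota(1),\dots,\iota(k_t)$. By induction, the $t$-th query point is a function of the coins, the algorithm's randomness, and $\iota(1),\dots,\iota(k_{t-1})$. Treat the output as an additional point with index $N+1$ and $Y'=\kappa^{M-1}\hat x/(\mu\lambda)$.

Call point $t$ *bad* if $\|Y'\|<3R$ and $|Y_{\iota(i)}|>1/4$ for some $i>k_{t-1}$. A vector of norm below $3R$ has at most $144R^2$ entries exceeding $1/4$ in absolute value. Given the variables that determine point $t$, each remaining $\iota(i)$ is uniform over at least $d-T$ positions. For large $d$, the probability that any point is bad is therefore at most

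$$144(N+1)TR^2/(d-T)\le1/4.$$

If no point is bad, the simulated and true runs coincide. Indeed, their indices $k$ agree when $\|Y'\|<3R$, and Lemma C.5(a) applies otherwise.

With probability at least $1/2$, no point is bad and $k_N<T$. On this event, the rescaled output satisfies $\|u\|\ge3R$ or $|u_{\iota(T)}|\le1/4$. Lemma C.3 and (C.3) then give $\|\nabla F(\hat x)\|\ge2\epsilon$. Since this probability is an average over $\iota$, some fixed $\iota$ attains at least $1/2$. ∎
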